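# Size of transformer with masked linear self-attention required for in-context learning of least squares solution

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with masked linear self-attention can perform division through layer normalization. Hagiwara recently used this to approximate the least squares prediction of a simple regression with model dimension 4, two layers and two heads. In this paper, we determine all sizes that reach arbitrary accuracy on this task: the model dimension must be at least 3, the number of layers must be at least 2, and one head is then enough. For regression with $p$ input variables, we give a one-head construction of model dimension $p+2$. We also give a construction with $2+\lceil\log_3((p+1)/2)\rceil$ layers whose output is exactly $\hat y/\sqrt{1+\hat y^2/R^2}$, where $\hat y$ is the least squares prediction and $R>0$ is arbitrary. This identity holds for every nonsingular design, however ill-conditioned. Conversely, more than $\frac12\log_3p-2$ layers are necessary for arbitrary accuracy, whatever the model dimension, the number of heads and the weights. Finally, no transformer of this type equals $\hat y$ on an open set of prompts.

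**keywords** in-context learning, transformer, masked linear self-attention, layer normalization, least squares, lower bound

## 1 Introduction

A transformer is said to learn in context when it solves a new task from examples in its prompt while its weights stay fixed. Linear regression has been a standard test of this ability since [7]. A basic question is how large a transformer must be to return the least squares prediction.

Most known constructions run an iterative solver. [17] implemented a gradient descent step by one linear self-attention layer, and [2] obtained least squares and ridge regression from repeated steps. [8] implemented Newton's iteration for the matrix inverse, and [16] and [11] found fast iterations in trained linear transformers. The number of layers in these solvers grows with the accuracy and the condition number. [15] represented least squares by a single layer, but with weights that depend on the data.

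A second approach uses layer normalization as a divider. [1] introduced this idea to implement a Sherman–Morrison update, which processes one sample. [9] applied it to the closed form solution of a simple regression with many samples. [10], the closest work to ours, removed the condition on the number of samples by a mask. Its transformer is $\mathrm{TF}(4,2,2)$, where the arguments are the model dimension, the number of layers and the number of heads. Its error vanishes as a scaling constant grows, so its size does not depend on the accuracy. However, [10] treats only one input variable and gives no explicit error bound. It also leaves open whether a smaller or an exact transformer exists.

In this paper, we keep the architecture of [10] and prove the following for $p$ input variables.

- $\mathrm{TF}(p+2,p(p+1),1)$ reaches arbitrary accuracy (Theorem 1). For a simple regression this is $\mathrm{TF}(3,2,1)$, and no argument can be lowered even if the other two are raised (Theorem 3).
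- With $\log_3p+O(1)$ layers, the output can be an explicit function of $\hat y$ alone. The error is at most $|\hat y|^3/(2R^2)$ for every nonsingular design (Theorem 2).
- Logarithmically many layers are necessary (Theorem 3).
- Exact computation is impossible, even locally (Theorem 4).

Logarithmic lower bounds on depth are known for the exact execution of certain polynomial updates; see e.g. [13]. Theorem 3 must in addition handle square roots, divisions and limits of unbounded weights.

Section 2 defines the model. Sections 3 and 4 give the two constructions, and Section 5 gives the lower bounds. Section 6 lists the remaining problems. Two auxiliary lemmas are proved in the Appendix.

## 2 Problem setting

### 2.1 Notations

Entries of vectors and matrices are written $q[j]$ and $A[j,k]$, and $A[j,:]$ is a row. The norm $\|\cdot\|$ is Euclidean. The index $n$ runs over $1,\ldots,N+1$, and
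$$\langle a_i\rangle:=\frac1N\sum_{i=1}^Na_i$$
is the average over the in-context samples. A *box* is a product of bounded open intervals.

### 2.2 Setting of in-context learning

Fix $p\ge1$ and $N\ge p+1$. The $n$-th row of the prompt is $(1,x_n^\top,y_n)$, where $x_n\in\mathbb R^p$. The first $N$ rows are the samples. The last row has $x_{N+1}=u$ and $y_{N+1}=0$, where $u$ is the prediction point. Put
$$z_n:=(1,x_n^\top)^\top,\qquad G:=\langle z_iz_i^\top\rangle,\qquad b:=\langle z_iy_i\rangle,\qquad \bar x:=\langle x_i\rangle,\qquad \bar y:=\langle y_i\rangle .$$
We call the prompt *regular* if $G$ is nonsingular. The target is then
$$\hat y:=z_{N+1}^\top G^{-1}b=\bar y+\hat\theta^\top(u-\bar x),\tag{1}$$
where $\hat\theta$ is the least squares slope. For $p=1$, we have $\hat\theta=C/V$ with $V:=\langle(x_i-\bar x)^2\rangle$ and $C:=\langle(x_i-\bar x)(y_i-\bar y)\rangle$.

### 2.3 Transformer structure

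We recall $\mathrm{TF}(D,L,K)$ from [10]. One affine map embeds each row of the prompt into $\mathbb R^D$, giving an $(N+1)\times D$ matrix $Q$. A head computes
$$QW_3W_1(MQ)^\top(MQ)W_2,\qquad M:=\mathrm{diag}(1,\ldots,1,0),$$
with $D\times D$ weight matrices $W_1,W_2,W_3$. A layer sums $K$ heads, standardizes each row of the sum to mean $0$ and variance $1$, and adds the result to $Q$. After $L$ layers, $Q$ is flattened and mapped to a scalar by a weight vector $W_{\rm out}$ and a bias. We let a row of variance $0$ be normalized to $0$; our constructions do not rely on this convention.

It is convenient to change coordinates. Let $O$ be an orthogonal matrix whose first column is $(1,\ldots,1)^\top/\sqrt D$. Write $q_n=(q_n[0],\ldots,q_n[D-1])$ for the $n$-th row of $QO/\sqrt D$. Then a layer is
$$q_n\leftarrow q_n+\Big(0,\frac{h_n}{\|h_n\|}\Big),\qquad h_n=\sum_{k=1}^K\big\langle\kappa_k(q_n,q_i)\,v_k(q_i)\big\rangle .\tag{2}$$
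The *score* $\kappa_k$ is an arbitrary bilinear form. The *value* $v_k$ is an arbitrary linear map into the coordinates $1,\ldots,D-1$. The embedding and the output map remain arbitrary, so (2) describes exactly the same class of transformers.

Our constructions set $q_n[0]=1$. This coordinate never changes, so scores and values may be affine in each argument.

### 2.4 Realization of least squares

We say that $\mathrm{TF}(D,L,K)$ **realizes least squares** if, for every compact set of regular prompts, its maximum error from $\hat y$ can be made arbitrarily small by a choice of weights. In these terms, the result of [10] is that $\mathrm{TF}(4,2,2)$ realizes least squares for $p=1$.

## 3 A construction with one head

**Theorem 1.** *$\mathrm{TF}(p+2,p(p+1),1)$ realizes least squares. In particular, $\mathrm{TF}(3,2,1)$ does so for $p=1$.*

We construct a pair of layers that replaces one column by its residual on another column, up to an additive constant. One pair solves the simple regression, and repeated pairs solve the multiple regression.

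### 3.1 Input embedding

In Sections 3.1–3.3, $x_n$ and $y_n$ are scalars, and $y_{N+1}$ need not be zero. The data $(x_n,y_n)_{n\le N+1}$ range over a compact set on which $V>0$. Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ depend only on the compact set.

Suppose that two coordinates $j,k\geq 1$ hold
$$q_n[j]=c+sx_n,\qquad q_n[k]=\varepsilon^2\delta y_n,\tag{3}$$
where $c,s,\delta$ are known constants with
$$0<\delta\le\varepsilon,\qquad\delta^2\le s\varepsilon^2 .\tag{4}$$
Then $x_n$ and $y_n$ are affine functions of $q_n$ and can be used in scores and values. The two layers below write only to the coordinates $j$ and $k$, and we list values in this order. We put
$$r_n:=y_n-\frac CVx_n .$$

For division we use the following fact, as in [1, 10]. If $h[j]>0$ and $h[k]/h[j]=\delta t$ with $t$ bounded, then
$$h/\|h\|=\big(1+O(\delta^2),\ \delta t+O(\delta^3)\big).\tag{5}$$

### 3.2 Output of the first layer

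We take the score $1+\varepsilon(x_ny_i-y_nx_i)$ and the value $(1,\delta x_i)$. Then
$$h_n[j]=1+\varepsilon(x_n\bar y-y_n\bar x),$$
$$h_n[k]=\delta\big\{\bar x+\varepsilon(x_n\langle x_iy_i\rangle-y_n\langle x_i^2\rangle)\big\}=\delta\big\{\bar x\,h_n[j]-\varepsilon Vr_n\big\}.$$
The last equality uses $\langle x_iy_i\rangle=C+\bar x\bar y$ and $\langle x_i^2\rangle=V+\bar x^2$.

By (3)–(5), the output of the layer is $q_n[j]=c+1+sx_n'$ and $q_n[k]=\delta g_n$, where
$$x_n'=x_n+O(\varepsilon^2),\qquad g_n=\bar x-\varepsilon Vr_n+O(\varepsilon^2).\tag{6}$$
The old content of the coordinate $k$ contributes $\varepsilon^2y_n$ to $g_n$ and is part of the remainder. Thus one coordinate now carries both the mean $\bar x$ and the numerator $Vr_n$, at different orders of $\varepsilon$.

### 3.3 Output of the second layer

Both $x_n'$ and $g_n$ are affine functions of the current row. We take the score $x_i'-g_n$ and the value $(x_i'-g_i,\ \delta/\varepsilon)$. By (6),
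$$h_n[j]=\langle(x_i'-g_n)(x_i'-g_i)\rangle=V+O(\varepsilon),$$
$$h_n[k]=\frac\delta\varepsilon\big(\langle x_i'\rangle-g_n\big)=\delta\big(Vr_n+O(\varepsilon)\big).$$
Since $V$ is bounded away from zero, (4) and (5) give the output
$$q_n[j]=c+2+s\big(x_n+O(\varepsilon^2)\big),\qquad q_n[k]=\delta\big(r_n+\bar x+O(\varepsilon)\big).\tag{7}$$

### 3.4 Model output

Let $p=1$. We embed the prompt as $q_n=(1,x_n,\varepsilon^3y_n)$. This is (3) with $j=1$, $k=2$, $c=0$, $s=1$ and $\delta=\varepsilon$. By (7), the linear output
$$\frac1\varepsilon\big(\langle q_i[2]\rangle-q_{N+1}[2]\big)=\langle r_i\rangle-r_{N+1}+O(\varepsilon)=\bar y+\frac CV(u-\bar x)+O(\varepsilon)$$
is within $O(\varepsilon)$ of $\hat y$. This proves Theorem 1 for $p=1$.

### 3.5 Extension to multiple regression

We number the columns of $(x_n^\top,y_n)$ by $1,\ldots,p+1$. Column $k$ is embedded into the coordinate $k$ with the factor $\varepsilon^{2k}$. For $k=2,\ldots,p+1$ in turn, and for $j=1,\ldots,k-1$, we apply the pair of layers with
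$$s=\varepsilon^2,\qquad\delta=\varepsilon^{2(k-j)} .$$
Each pair divides the factor of column $k$ by $\varepsilon^2$, so a finished column has the factor $\varepsilon^2$. Hence (3) and (4) hold at every step, with $c$ equal to twice the number of earlier pairs that used the same $j$. There are $p(p+1)$ layers in total.

Without its remainders, (7) subtracts from column $k$ the multiple of column $j$ that makes their sample covariance zero. It also adds a number common to all $N+1$ rows. This is the Gram–Schmidt process for the sample covariance. On a regular prompt, all the variances it divides by are positive.

Each step of this exact process is therefore Lipschitz on a compact neighbourhood of its possible inputs, and (7) holds uniformly there. By induction on the steps, the actual columns stay within $O(\varepsilon)$ of the exact ones.

The exact last column has the form $e_n=y_n-\theta^\top x_n+c'$ for all $n\le N+1$. Its sample covariance with every input variable is zero, so $\theta=\hat\theta$. Therefore
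$$\varepsilon^{-2}\big(\langle q_i[p+1]\rangle-q_{N+1}[p+1]\big)=\langle e_i\rangle-e_{N+1}+O(\varepsilon)=\hat y+O(\varepsilon).\qquad\blacksquare$$

## 4 A construction with logarithmically many layers

The remainders in Section 3, like those in [10], are negligible only when the data are bounded and the design is not close to singular. The next construction has no such restriction.

**Theorem 2.** *Let $L=2+\lceil\log_3((p+1)/2)\rceil$. There are $D,K=O(p^5)$ with the following property. For every $R>0$, some weights of $\mathrm{TF}(D,L,K)$ give the output*
$$f=\frac{\hat y}{\sqrt{1+\hat y^2/R^2}}\tag{8}$$
*on every regular prompt. Consequently, $|f-\hat y|\le|\hat y|^3/(2R^2)$. For $p=1$, the same holds for $\mathrm{TF}(5,2,1)$.*

We compute the numerator and the denominator of Cramer's rule up to a common positive factor. The earlier normalizations change only this factor, and the last one removes it.

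### 4.1 Cramer's rule as a matrix product

Let $d=p+1$. We use the Faddeev–LeVerrier recursion [6]: if
$$B_0=I,\qquad B_k=\frac1k\,\mathrm{tr}(GB_{k-1})\,I-GB_{k-1},$$
then $B_{d-1}=\mathrm{adj}\,G$ and $\mathrm{tr}(GB_{d-1})/d=\det G$. The use of LeVerrier's method for parallel computation goes back to [5].

For $k<d$, let $T_k$ be the $d^2\times d^2$ matrix of the linear map $B\mapsto \mathrm{tr}(GB)I/k-GB$. Let $T_d$ be the matrix of $B\mapsto(\mathrm{tr}(GB)/d,\ Bb,\ 0,\ldots,0)\in\mathbb R^{d^2}$. Put $m=2\cdot3^{L-2}$, so that $d\le m<3d$, and put $T_k=I$ for $d<k\le m$. Then
$$T_m\cdots T_1\,\mathrm{vec}(I)=\big(\det G,\ (\mathrm{adj}\,G)b,\ 0,\ldots,0\big).\tag{9}$$
Since $G[1,1]=1$, every entry of every $T_k$ is a linear form in $(G,b)$.

### 4.2 Input embedding and output of the first layer

We embed the prompt as $q_n=(1,x_n^\top,y_n,0,\ldots,0)$. Each layer writes to its own block of coordinates, which is initially zero.

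The $d$ heads with scores $z_i[1],\ldots,z_i[d]$ and values linear in $(z_i,y_i)$ can produce any list of linear forms in $(G,b)$. We let them produce $h_n=(1,T_1,\ldots,T_m)$. After normalization, the first block is
$$\lambda(1,T_1,\ldots,T_m),$$
where $\lambda>0$ depends on the prompt but not on $n$.

### 4.3 Output of the intermediate layers

Suppose that the latest block is $\lambda(1,S_1,\ldots,S_{3t})$ in every row, with $\lambda>0$. Consider a consecutive triple, say $S_1,S_2,S_3$. For each pair of indices $(a,c)$, we use one head with the score
$$\sum_e\lambda S_3[a,e]\cdot\lambda S_2[e,c].$$
The first factor is read from $q_n$ and the second from $q_i$. The value is $\lambda S_1[c,:]$, directed to the $a$-th row of a new matrix. These heads sum to $\lambda^3S_3S_2S_1$.

We treat all $t$ triples in this way, and use one more head to produce $\lambda^3$. The normalized block is
$$\lambda'(1,\ S_3S_2S_1,\ \ldots,\ S_{3t}S_{3t-1}S_{3t-2}),$$
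with $\lambda'>0$ common to all rows. After layer $L-1$, the latest block is therefore $\lambda(1,S_1,S_2)$, where $S_2S_1=T_m\cdots T_1$.

### 4.4 Model output

The last layer writes to two coordinates. For each $c\le d^2$, we use two heads with the scores
$$\lambda S_2[1,c]\qquad\text{and}\qquad\frac1R\sum_{a=1}^dz_n[a]\,\lambda S_2[a+1,c],$$
where $\lambda S_2$ is read from $q_i$. Both have the value $\lambda(S_1\mathrm{vec}(I))[c]$, directed to the first and the second coordinate respectively. By (9),
$$h_n=\lambda^2\det G\cdot\big(1,\ z_n^\top G^{-1}b/R\big).$$
The positive factor disappears in the normalization. Hence $R$ times the second coordinate in row $N+1$ equals (8). The error bound follows from $0\le1-(1+t)^{-1/2}\le t/2$ for $t\ge0$.

The block sizes decrease geometrically from $O(md^4)$, and each layer has $O(md^4)$ heads. Thus $D,K=O(p^5)$.

### 4.5 The case of simple regression

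For $p=1$, we embed the prompt as $(1,x_n,y_n,0,0)$. The first layer has the score $x_n-x_i$ and writes the value $(-x_i,1)$ to the coordinates $3,4$. It gives
$$h_n=\big(\langle x_i^2\rangle-\bar xx_n,\ x_n-\bar x\big)=(\mathrm{adj}\,G)z_n\ne0 .$$
These coordinates then hold $\lambda_n(\mathrm{adj}\,G)z_n$ with $\lambda_n>0$.

The second layer has the score $q_n[3]+q_n[4]x_i=\lambda_nz_n^\top(\mathrm{adj}\,G)z_i$ and writes the value $(1,y_i/R)$ to the coordinates $1,2$. Since $\langle z_i\rangle$ is the first column of $G$, it gives
$$h_n=\lambda_n\det G\cdot\big(1,\ z_n^\top G^{-1}b/R\big).$$
Because $y_{N+1}=0$, the output $Rq_{N+1}[2]$ equals (8). $\blacksquare$

## 5 Necessary size of transformer

**Theorem 3.** *Let $p\ge1$ and $N\ge p+1$.*

*(a) If $D\le2$, then $\mathrm{TF}(D,L,K)$ does not realize least squares for any $L$ and $K$.*

*(b) Suppose that $L=1$ or $21(p+2)9^L\le p^2$. Then there are a compact set of regular prompts and a constant $c>0$ such that every transformer with $L$ layers has maximum error at least $c$ on this set. The set and $c$ do not depend on $D$, $K$ or the weights.*

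**Corollary.** *For $p=1$ and every $K\ge1$, $\mathrm{TF}(D,L,K)$ realizes least squares if and only if $D\ge3$ and $L\ge2$. For general $p$, the least number $L^*$ of layers that realizes least squares satisfies*
$$\tfrac12\log_3p-2<L^*<\log_3p+3 .$$

Indeed, the construction of Section 3.4 can be padded with zero coordinates, zero heads, and final layers that add a constant to the unread coordinate $1$. The bounds on $L^*$ follow from Theorems 2 and 3, since $p^2/(21(p+2))>p/81$.

**Theorem 4.** *Fix $L$ and a box of regular prompts. If the outputs of a sequence of transformers with $L$ layers converge uniformly to $\hat y$ on this box, then $\sqrt D\,\|W_{\rm out}\|\to\infty$. Here $D$ and $K$ may vary along the sequence. In particular, no transformer equals $\hat y$ on a nonempty open set.*

### 5.1 Algebraic form of the output

Let the prompt be an affine function of a real vector $X$. A *smoothed* transformer is obtained by replacing $h_n/\|h_n\|$ in layer $l$ by $\rho_{l,n}h_n$, where
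$$\rho_{l,n}:=(\|h_n\|^2+\eta_l)^{-1/2},\qquad\eta_l>0 .$$
A family of functions $f_\omega$, with $\omega$ in a finite-dimensional space, is *semialgebraic* if the set $\{(\omega,X,f_\omega(X))\}$ is semialgebraic. The following lemmas are proved in the Appendix.

**Lemma 1.** *(a) On any box, the output of a transformer is a limit in measure of the outputs of its smoothed versions.*

*(b) The output $f$ of a smoothed transformer is given by*
$$\rho_{l,n}=S_{l,n}(X,\rho_{<l})^{-1/2},\qquad f=F(X,\rho),\tag{10}$$
*where $\rho_{<l}$ collects the factors of the earlier layers. Here $S_{l,n}$ and $F$ are polynomials of total degree at most $2\cdot4^L$. Their degrees in $X$ are at most $2\cdot3^l$ and $3^L$ respectively, and $S_{l,n}$ is positive at every real point. For fixed $L$, these outputs lie in one semialgebraic family that does not depend on $D$ or $K$.*

**Lemma 2.** *Let $f_1,f_2,\ldots$ belong to one semialgebraic family. Suppose that they converge in measure on a box to a rational function $f$ with no pole on its closure. Then each partial derivative of $f_j$, of any fixed order, converges in measure to that of $f$.*

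In Sections 5.2, 5.3 and 5.5, $X$ consists of all the samples and $u$. It ranges over a box whose closure contains only regular prompts.

### 5.2 Model dimension

If $D\le2$, the normalized vector in (2) takes at most three values. The output is then an affine function plus a semialgebraic function with finitely many values. Its second derivatives vanish almost everywhere.

For fixed $D,L,K$, the outputs form a semialgebraic family. If they approached $\hat y$, Lemma 2 would make $\hat y$ affine on the box. This contradicts (1) and proves Theorem 3(a).

### 5.3 One layer

Suppose that one-layer transformers, of any sizes, approach $\hat y$ uniformly on the box. By Lemma 1, some smoothed outputs $f_j$ converge to $\hat y$ in measure. By Lemma 2 and Fubini's theorem, we can take a subsequence and fix $u$ so that
$$s_j:=\frac{\partial f_j}{\partial u[1]}\longrightarrow\hat\theta[1]$$
for almost all samples in a box.

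Put $v_i=(1,x_i^\top,y_i)^\top$ and $\Gamma=\langle v_iv_i^\top\rangle$. Because of the mask, $u$ affects only the last row. The vector $h_{N+1}$ is affine in $u$ and linear in $\Gamma$. Differentiation therefore gives
$$s_j=a_j+\frac{c_j(\Gamma)}{S_j(\Gamma)^{3/2}},$$
where $a_j$ is a constant, $c_j$ is a cubic form, and $S_j=\|h_{N+1}\|^2+\eta_1\Gamma[1,1]^2$. Thus $S_j$ is a nonzero positive semidefinite quadratic form on symmetric matrices. After rescaling $c_j$, we may assume that its coefficient vector has norm $1$. Squaring gives
$$S_j(\Gamma)^3\,(s_j^2-2a_js_j)+E_j=0,$$
where $E_j=a_j^2S_j^3-c_j^2$ is regarded as a polynomial of degree at most $12$ in the samples.

We divide this equation by the norm of the coefficient vector of $(1,-2a_j,E_j)$ and pass to a subsequence. We obtain a nonzero triple $(\alpha,\alpha',E)$ and a nonzero positive semidefinite form $S$ with
$$S(\Gamma)^3\big(\alpha\,\hat\theta[1]^2+\alpha'\,\hat\theta[1]\big)+E=0 .\tag{11}$$
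This rational identity holds on a set of positive measure, and hence for all regular samples. Moreover $(\alpha,\alpha')\ne(0,0)$, since otherwise (11) gives $E=0$ too.

Fix a nonsingular design $\xi_1,\ldots,\xi_N$ and any $v=(1,x^\top,y)^\top$. For $t\ne0$, take the samples
$$x_i=x+t^2\xi_i,\qquad y_i=y+t\,\xi_i[1].$$
They are regular and have $\hat\theta[1]=1/t$. As $t\to0$, $E$ stays bounded and $\Gamma\to vv^\top$. So (11) forces $S(vv^\top)=0$.

The zeros of a positive semidefinite form are a linear subspace, and these matrices $vv^\top$ span all symmetric matrices. Hence $S=0$, a contradiction. This proves Theorem 3(b) for $L=1$.

### 5.4 Number of layers

Let $21(p+2)9^L\le p^2$, and put $\Delta=7\cdot3^L$. We shall find a complex line along which all normalizing factors are constant. On this line, the second derivatives of the output are polynomials of degree less than $\Delta$, while those of $\hat y$ are not.

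**The prompts.** Let $x_1^\top,\ldots,x_p^\top$ be the rows of a matrix $A$, and let $y=(y_1,\ldots,y_p)^\top$. Set $(x_n,y_n)=(0,0)$ for $p<n\le N$. If $A$ is nonsingular, the prompt is regular and the least squares fit interpolates the samples. Hence
$$\hat y=u^\top A^{-1}y,\qquad\partial_u\partial_y\hat y=A^{-1}.\tag{12}$$
We let $X=(A,y,u)$ range over a box on whose closure $A$ is nonsingular. The rows $p+1,\ldots,N$ coincide in every layer, so (10) needs only $p+2$ factors per layer.

Suppose that the error on the closure of this box has infimum zero. By Lemmas 1 and 2, there are smoothed outputs $f_j$ and a point $X_0=(A_0,y_0,u_0)$ at which all derivatives of $f_j$ of order at most $\Delta+2$ converge to those of $\hat y$.

**Degrees of the derivatives.** Put $e_l=3^{l+1}-3$. We claim that the total derivative of a polynomial in $(X,\rho_{\le l})$ with respect to an entry of $X$ is again such a polynomial, and that its degree in $X$ increases by at most $e_l$. This is clear for $l=0$. If it holds for $l-1$, then
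$$\partial\rho_{l,n}=-\tfrac12\rho_{l,n}^3\,\partial S_{l,n}$$
has degree at most $2\cdot3^l+e_{l-1}=e_l$ in $X$. The chain rule gives the claim for $l$.

Consequently, the entries of $\partial_u\partial_yf_j$ are polynomials in $(X,\rho)$ whose degree in $X$ is at most
$$3^L+2e_L<\Delta.\tag{13}$$

**A space of directions.** Let $\mathcal N$ be the cone of complex $p\times p$ matrices with $B^\Delta=0$. It is a finite union of conjugacy classes. The codimension of the class of $B$ is the dimension of its centralizer. By the Jordan form, this dimension is $\sum_{i=1}^\Delta k_i^2$, where $k_i=\dim\ker B^i-\dim\ker B^{i-1}$.

Since $\sum_ik_i=p$, the Cauchy–Schwarz inequality shows that $\mathcal N$ has codimension at least $p^2/\Delta$. A generic linear subspace of dimension equal to this codimension meets $\mathcal N$ only at $0$. We fix one such subspace $\mathcal B$, so that $\dim\mathcal B\ge p^2/\Delta$.

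**A line with constant normalizing factors.** For $B\in\mathcal B$, put $X(t)=(A_0(I+tB),y_0,u_0)$. Fix $j$, and let $\rho^0$ be the factors of $f_j$ at $X_0$. We require that
$$S_{l,n}(X(t),\rho^0_{<l})\ \text{ be independent of }t\ \text{ for all }l,n.\tag{14}$$
The coefficient of $t^k$ in this polynomial is a homogeneous form of degree $k$ in $B$. Thus (14) is a system of homogeneous equations of positive degree. Their number is at most
$$(p+2)\sum_{l=1}^L2\cdot3^l<(p+2)3^{L+1}\le\frac{p^2}\Delta\le\dim\mathcal B .$$
Over $\mathbb C$, a homogeneous system with fewer equations than unknowns has a nonzero solution. Choose a solution $B_j$ of norm $1$.

The functions in (10) extend holomorphically to a neighbourhood of $X_0$. By (14) and induction on $l$, we have $\rho(X(t))=\rho^0$ for $B=B_j$ and small $t$. By (13), the Taylor coefficient of $t^\Delta$ in $\partial_u\partial_yf_j(X(t))$ is therefore zero.

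**The limit.** Along a subsequence, $B_j\to B\in\mathcal B\setminus\{0\}$. The Taylor coefficient just considered is a fixed polynomial in $B_j$ and the derivatives of $f_j$ of order $\Delta+2$ at $X_0$. By (12), it converges to the coefficient of $t^\Delta$ in $(I+tB)^{-1}A_0^{-1}$, which is $(-B)^\Delta A_0^{-1}$. Thus $B^\Delta=0$, contrary to the choice of $\mathcal B$. This completes the proof of Theorem 3. $\blacksquare$

### 5.5 Output weights

We prove Theorem 4. We shrink the box so that its closure is regular. Suppose that $\sqrt D\,\|W_{\rm out}\|$ is bounded along a subsequence. This quantity is the norm of the output weights in the coordinates (2).

Each output is $a_j+g_j$. Here $a_j$ is the affine function due to the embedding and the bias, and $g_j$ is due to the normalized vectors. Those vectors have norm at most $1$, so $|g_j|\le\Lambda$ for a constant $\Lambda$. Hence the $a_j$ are uniformly bounded on the box, and a subsequence converges to an affine function $a$. After smoothing by Lemma 1(a) and taking a further subsequence, $g_j\to g:=\hat y-a$ almost everywhere on the box. We show that $g$ must be bounded on *all* regular prompts.

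In (10), replace each equation by $\rho_{l,n}=\pm S_{l,n}^{-1/2}$. This gives $J=2^{L(N+1)}$ real functions $g_j^\sigma$, indexed by the signs $\sigma$. The normalized vectors still have norm at most $1$, so $|g_j^\sigma|\le\Lambda$ everywhere. We claim that
$$\prod_\sigma\big(\tau-g_j^\sigma(X)\big)=\frac1{E_{j,0}(X)}\sum_{k=0}^JE_{j,k}(X)\,\tau^{J-k},\tag{15}$$
where the $E_{j,k}$ are polynomials of degree bounded independently of $j$, and $E_{j,0}$ has no real zero.

To see this, start from the polynomial $\tau-g_j(X,\rho)$ with denominator $1$, and eliminate the factors from the last to the first. To eliminate $\rho_{l,n}$, multiply the current fraction by its image under $\rho_{l,n}\mapsto-\rho_{l,n}$. Its numerator and denominator become polynomials in $\rho_{l,n}^2$. Substitute $\rho_{l,n}^2=1/S_{l,n}$ and clear the powers of $S_{l,n}$. The denominator still has no real zero, because $S_{l,n}>0$. The degrees remain bounded in terms of $L$ and $N$. This proves (15).

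By (15), $|E_{j,k}|\le(1+\Lambda)^J|E_{j,0}|$ at every real $X$. We scale the coefficient vector of $(E_{j,0},\ldots,E_{j,J})$ to norm $1$ and take a subsequential limit $(E_0,\ldots,E_J)$. It satisfies the same inequalities, so $E_0$ is not the zero polynomial.

The relation $\sum_kE_kg^{J-k}=0$ holds almost everywhere on the box. Since $g$ is rational, it holds on all regular prompts. Cauchy's bound for roots gives $|g|\le1+(1+\Lambda)^J$ wherever $E_0\ne0$, and by continuity on all regular prompts.

On the other hand, take a regular prompt with $\hat\theta^\top u\ne0$, and multiply $u$ and all $y_i$ by $t$. By (1), $\hat y$ grows quadratically in $t$, while $a$ grows at most linearly. So $g$ is unbounded, a contradiction. The last assertion of the theorem follows by taking a constant sequence. $\blacksquare$

### 5.6 Discussion

- Theorem 4 shows that the large scaling constant in [10], and $R$ in (8), cannot be avoided by a different choice of weights at a fixed size. [12] showed that a final normalization bounds the output, which prevents regression on an unbounded domain. Theorem 4 applies even on an arbitrarily small box. For a counting task, [14] obtained a related result: the error has infimum zero but no finite weights attain it.

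- Reaching a function only as a limit of computations of fixed size is the idea of border complexity; see e.g. [3]. Theorem 1 exploits such limits, and Theorem 3 shows what they cannot achieve.

- Practical layer normalization adds a positive constant to the variance. This is a smoothed transformer, so Theorem 3(b) and Theorem 4 hold for it as well. The identity (8) and Theorem 3(a) concern the normalization of [10], which has no such constant.

## 6 Conclusion and future work

We studied the size at which masked linear self-attention with layer normalization reaches the least squares prediction with arbitrary accuracy. For a simple regression, $\mathrm{TF}(3,2,1)$ is the unique minimal size. For $p$ input variables, one head and model dimension $p+2$ suffice, and the minimal number of layers at unrestricted width is $\Theta(\log p)$. At logarithmic depth, the error can be made to depend only on $\hat y$ and one scaling constant, although it cannot vanish on an open set.

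The following problems remain open.

- The leading constants in the two bounds on $L^*$ differ by a factor of two.
- We do not know whether model dimension $O(p)$, one head and $O(\log p)$ layers can be achieved simultaneously.
- Our results concern representation in exact real arithmetic. We have not analyzed rounding errors, or whether training finds these weights.

## Appendix

## A Proof of Lemma 1

(a) Smoothed layers are continuous, and $h/\sqrt{\|h\|^2+\eta}$ tends to the normalization of $h$ as $\eta\to0$, also when $h=0$. Let $\eta_1\to0$ with $\eta_2,\ldots,\eta_L$ fixed, then let $\eta_2\to0$, and so on. Each limit is pointwise, and hence a limit in measure on a box. The last limit is the original output. Convergence in measure is metrizable, so the iterated limit is the limit of a single sequence.

(b) Regard the $\rho_{l,n}$ as indeterminates. The embedded rows are affine in $X$. In each layer, $h_n$ is cubic in the current rows, and the update adds $\rho_{l,n}h_n$. By induction, the rows after $l$ layers have degree at most $3^l$ in $X$ and total degree at most $4^l$. The same bounds hold for $h_n$ in layer $l$. The assertions on $F$ and $S_{l,n}=\|h_n\|^2+\eta_l$ follow.

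Now consider all systems (10) with these degree bounds and with everywhere positive $S_{l,n}$. They are parametrized by finitely many coefficients. By the Tarski–Seidenberg theorem [4], their outputs form a semialgebraic family. $\blacksquare$

## B Proof of Lemma 2

We use three standard facts [4].

- A semialgebraic function is smooth outside a closed set of measure zero.
- The partial derivatives of a semialgebraic family, set to $0$ where they do not exist, form a semialgebraic family.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

By the first two facts and induction, it suffices to treat a first derivative, say $\partial_1$. Put $g_j=f_j-f$, and let $a,t>0$. Consider the two subsets of the box
$$\{|g_j|\le a,\ \partial_1g_j>t\},\qquad\{|g_j|\le a,\ \partial_1g_j<-t\},$$
in which the derivative is required to exist. By the third fact, each meets any line parallel to the first axis in a bounded number of points and intervals. The bound does not depend on $j$, $a$, $t$ or the line. By the mean value theorem, each interval has length at most $2a/t$. Fubini's theorem gives
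$$\mathrm{vol}\{|\partial_1g_j|>t\}\le\mathrm{vol}\{|g_j|>a\}+c\,\frac at,$$
where $c$ is independent of $j$, $a$ and $t$. Letting $j\to\infty$ and then $a\to0$ proves the lemma. $\blacksquare$
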